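\documentclass[prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{The}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem*{Def}{Definition}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\EE}{\mathbf{E}}

\begin{document}

\title{Finite-Alphabet Aperiodic Ergodic Fields Can Be Recoded\\
to Have Zero Crypticity across Every Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A process is cryptic when it stores predictive information that its future
never reveals. We show that this can be removed by a change of measuring
instrument that loses no information. Every stationary, ergodic, aperiodic,
finite-alphabet field on $\ZZ^d$, $d\ge1$, is measure-theoretically isomorphic
to a finite-alphabet field whose crypticity vanishes across every division of
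the lattice into two parts. The two parts are always independent given
information that each of them determines alone. The case of past and future
gives a $0$-cryptic recoding of every aperiodic ergodic process. If finitely
many new symbols are allowed, finite cryptic order is reached by altering an
arbitrarily small fraction of the sites. Both statements fail for Markov
order. Examples show that the recoding cannot always be a refinement of the
given measurements, cannot always be causal, and cannot always treat pairs of
regions that are not complementary.
\end{abstract}

\maketitle

\section{Introduction}

A time series depends on a system and on the instrument that measures it. When
the series hides some of its structure, either one could be responsible. The
distinction matters, since an instrument can be replaced.

Computational mechanics gives a precise meaning to hidden structure. The
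\emph{causal state} $\St_t$ of a stationary process is the conditional
distribution of the future $X_{\ge t}$ given the past $X_{<t}$ \cite{CY}. The
\emph{crypticity}
\begin{equation*}
\chi=H[\St_0|X_{\ge0}]
\end{equation*}
is the part of this state that the future does not disclose. When the
statistical complexity $C_\mu=H[\St_0]$ is finite, $\chi$ is the gap between
$C_\mu$ and the excess entropy $\EE=I[X_{<0};X_{\ge0}]$ \cite{CEM}.

Mahoney, Ellison, and Crutchfield \cite{MEC} called a process
\emph{$k$-cryptic} when $H[\St_k|X_{\ge0}]=0$. The least such $k$ is the
\emph{cryptic order}. They showed that order-$k$ Markov processes are
$k$-cryptic, and they found a three-state process of infinite cryptic order.
They interpreted such examples as a limit on the extraction of state
information, and compared them with hidden spatial systems. Later work
characterized the $0$-cryptic finite-state processes \cite{Primer}, gave an
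algorithm for the cryptic order, and found that infinite order predominates in
a census of six-state machines \cite{Roads}. All of this keeps the instrument
fixed. Are there systems that remain cryptic under every instrument that loses
no information?

For Markov order the corresponding answer is yes. A mixing Markov chain is
isomorphic to an independent, identically distributed (IID) process
\cite{FO}, but there are mixing processes, even ones with trivial tails, that
are not \cite{OrnK}. No invertible recoding gives them finite Markov order.

Here we show that for crypticity the answer is no, and that much more is true.
Consider a stationary, ergodic, aperiodic field on $\ZZ^d$ with a finite
alphabet. Theorem~\ref{thm:main} gives a single invertible finite-alphabet
recoding whose crypticity vanishes across \emph{every} cut of the lattice. The
cut may separate past from future, the inside of a region from its outside, or
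even sites from odd ones. Theorem~\ref{thm:dense} shows that finite cryptic
order, uniform over all cuts, needs only a sparse alteration of the data, with
finitely many new symbols. Recodings are measurable, and they may look
arbitrarily far in all directions. For fields isomorphic to IID fields, such
as the outputs of mixing finite-state machines, Theorem~\ref{thm:main} is
immediate. Its content lies in all the others.

The main outside input is Austin's proof \cite{Austin} of Thouvenot's weak
Pinsker conjecture. The closest earlier construction is also Thouvenot's
\cite{Thou08}. For $d=1$ he used the weak Pinsker property to build a
generator with a block structure, whose two-sided tail is the zero-entropy
part of the system. The idea of turning weak Pinsker splittings into such a
generator is his. In the opposite direction, Ornstein and Weiss \cite{OW75}
found generators whose two-sided tail is everything. Those results concern the
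remote past and future, whereas we need exact conditional independence of
regions that touch or interleave. We obtain it by arranging the field as a
random tree and writing each vertex on the lattice in a code that can be read
from any half of its sites. Every cut of the lattice then becomes a cut of the
tree.

\section{Crypticity across a Cut}

A \emph{field} is a stationary ergodic family $X=(X_t)_{t\in\ZZ^d}$ with values
in a finite alphabet. For $d=1$ it is a \emph{process}. A field is
\emph{aperiodic} if, almost surely, no nonzero shift fixes its realization.
Every field of positive entropy is aperiodic. A \emph{recoding} of $X$ is a
field $Y$ that is a measurable, shift-commuting function of $X$ and that
determines $X$. Null sets are ignored and logarithms are binary.

For $\Lambda\subseteq\ZZ^d$, write $X_\Lambda$ for the restriction of $X$ to
$\Lambda$. Let $\Lambda^{+k}$ be the set of sites within distance $k$ of
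$\Lambda$ in the maximum norm.

\begin{Def}
The \emph{causal state} and \emph{crypticity} of $\Lambda$ are
\begin{equation*}
\St_\Lambda=\Pr(X_\Lambda|X_{\Lambda^c}),\qquad
\chi_\Lambda=H[\St_\Lambda|X_\Lambda].
\end{equation*}
\end{Def}

The conditional entropy of a general variable is the supremum over its
finite-valued functions. So $\chi_\Lambda=0$ exactly when $\St_\Lambda$ is a
function of $X_\Lambda$.

\begin{Def}
A field is \emph{globally $k$-cryptic} if, for every
$\Lambda\subseteq\ZZ^d$, $\St_\Lambda$ is a function of $X_{\Lambda^{+k}}$.
\end{Def}

For $d=1$, the single choice $\Lambda=[k,\infty)$ is the criterion of
Ref.~\cite{MEC}. Replacing $\Lambda^{+k}$ by $\Lambda^{+k}\setminus\Lambda$
gives the global Markov property of range $k$ \cite{Follmer}.

\begin{Def}
A variable $C$ \emph{separates} $U$ and $V$ if it is a function of $U$, it is
a function of $V$, and $U$ and $V$ are independent given $C$.
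\end{Def}

This is the exceptional situation in which all mutual information is common
information in the sense of G\'acs and K\"orner \cite{GK}. The next two facts
about it are elementary.

\begin{Lem}\label{lem:sep}
We have $\chi_\Lambda=0$ if and only if some $C$ separates $X_\Lambda$ and
$X_{\Lambda^c}$. In that case $C$, $\St_\Lambda$, and $\St_{\Lambda^c}$
determine one another, and $I[X_\Lambda;X_{\Lambda^c}]=H[C]$.
\end{Lem}

\begin{proof}
The two sides are always independent given $\St_\Lambda$. If $\chi_\Lambda=0$,
then $\St_\Lambda$ separates them. Conversely, if $C$ separates them, then
$\St_\Lambda=\Pr(X_\Lambda|C)$ is a function of $C$ and so of $X_\Lambda$. This
distribution is carried by one value of $C$, so it determines $C$. The same
holds for $\Lambda^c$. Finally,
$I[X_\Lambda;X_{\Lambda^c}]=H[C]+I[X_\Lambda;X_{\Lambda^c}|C]=H[C]$.
\end{proof}

\begin{Lem}\label{lem:leak}
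If $C$ separates $U$ and $V$, then $(C,f(U),g(V))$ separates $(U,g(V))$ and
$(V,f(U))$.
\end{Lem}

\begin{proof}
Each pair determines the triple. Given $C$, the law of $(U,V)$ is a product.
It stays a product when we condition on a function of each coordinate.
\end{proof}

\subsection{Nested Blocks}

We use three published results. They concern ergodic measure-preserving
actions of $\ZZ^d$.

\emph{Splitting.} Let the action be aperiodic with finite entropy, and let
$\epsilon>0$. Then its $\sigma$-algebra is generated by a finite-alphabet IID
field and an independent invariant $\sigma$-algebra $\FF$ with entropy
$h(\FF)<\epsilon$. This is Theorems A and 15.1 of Ref.~\cite{Austin}, together
with the fact that IID fields of equal entropy are isomorphic \cite{OW87}. We
may assume that the action on $\FF$ is aperiodic. If the total entropy is
zero, take the IID field constant. Otherwise make $h(\FF)$ positive, if
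necessary by moving a small independent part of the IID field into $\FF$.

\emph{Rokhlin's lemma} \cite{KW}. Let the action be aperiodic, let $Q$ be a
cube, and let $\epsilon>0$. There is a measurable, shift-commuting family of
disjoint translates of $Q$ that covers the origin with probability above
$1-\epsilon$.

\emph{The Shannon--McMillan theorem} \cite{Kieffer}. If a field has entropy
below $\theta$, its pattern on a cube $Q$ lies in a fixed set of at most
$2^{\theta|Q|}$ patterns, with probability tending to one as $Q$ grows.

Fix an aperiodic field $X$ and $\delta>0$. Choose an integer $r>1/\delta$ and
put
\begin{equation*}
\theta_n=(2^nr)^{-d}\quad(n\ge1),\qquad K=8\cdot3^d .
\end{equation*}
Then $\sum_n\theta_n<\delta$. Repeated splitting gives IID fields
$B,B^1,B^2,\ldots$ and invariant $\sigma$-algebras
$\FF_0\supseteq\FF_1\supseteq\cdots$, each aperiodic, with
\begin{gather*}
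\sigma(X)=\sigma(B)\otimes\FF_0,\\
\FF_{n-1}=\sigma(B^n)\otimes\FF_n,\qquad h(\FF_{n-1})<\theta_n .
\end{gather*}
Here $\otimes$ denotes an independent join. The IID fields need not determine
$X$, even all together, so we must keep track of the $\FF_n$ as well.

Let $\mathcal{B}_n$ be the set of letters that $B^n_0$ takes with positive
probability. With $H_2$ the binary entropy function, choose
$0<\eta_n\le\theta_{n+1}$ so small that
\begin{equation}\label{eq:eta}
H_2(2\eta_n)+2\eta_n\sum_{j\le n}\log|\mathcal{B}_j|\le\theta_{n+1}.
\end{equation}

At each level $n\ge1$ we will choose an $\FF_n$-measurable field $A^n$ and an
integer $m_n$. Put
\begin{equation*}
Q_n=[0,2^nr\,m_n)^d,\qquad P_n=[0,m_n)^d,
\end{equation*}
so that $|P_n|=\theta_n|Q_n|$. We call $P_n$ the \emph{plaque} of $Q_n$. It is
the space reserved for writing. All definitions below commute with
translations.

\begin{Def}
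An \emph{$n$-block} is a translate of $Q_n$ with a \emph{label}, which is a
pattern on that cube in the alphabet of $A^n$. A \emph{filling} of the block
is a list $u=(u^1,\ldots,u^n)$ of patterns on the cube, with $u^j$ in the
alphabet $\mathcal{B}_j$. The \emph{true filling} is the restriction of
$(B^1,\ldots,B^n)$.
\end{Def}

Write $u^{<n}=(u^1,\ldots,u^{n-1})$. At level $n$ we will also choose two sets
of patterns $\mathcal{N}_n$ and $\mathcal{N}_n'$, each of size at most
$2^{|P_n|}$, and a deterministic \emph{rule}. From the label and $u^n$, the
rule produces a family of disjoint $(n-1)$-blocks, lying inside the cube and
off its plaque. These are the \emph{candidates}. For $n=1$ there are none. The
next definition is recursive in $n$.

\begin{Def}
The \emph{children} of a filled $n$-block are the candidates on which $u^{<n}$
restricts to a good filling. Its \emph{tile} consists of the block, the
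pattern $u^n$, the list of children, and the restriction of $u^{<n}$ to the
sites outside the children. The filling and its tile are \emph{good} if:
\begin{enumerate}
\item[(G1)] the pair formed by the label and $u^n$ is in $\mathcal{N}_n$;
\item[(G2)] the restriction of $u^{<n}$ to the plaque is in $\mathcal{N}_n'$;
\item[(G3)] the children cover all but at most $2\eta_{n-1}|Q_n|$ of the sites
off the plaque.
\end{enumerate}
For $n=1$ only (G1) is required.
\end{Def}

Goodness depends only on the tile. Moreover,
\begin{equation}\label{eq:count}
\#\{\text{good tiles on }Q_n\}\le 8^{|P_n|}.
\end{equation}
To see this, note that (G1) and (G2) each leave at most $2^{|P_n|}$ choices.
By Eq.~(\ref{eq:eta}), there are at most $2^{|P_n|}$ choices for the uncovered
sites in (G3) together with the letters on them. These data determine the
tile.

Finally, we will choose an $\FF_n$-measurable, shift-commuting family of
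disjoint translates of $Q_n$, each labeled by the restriction of $A^n$. These
are the \emph{ideal} $n$-blocks. Call an $n$-block \emph{regular} if its true
filling is good and, for $n\ge2$, (G3) holds when only ideal children are
counted.

\begin{Lem}\label{lem:choose}
The choices can be made so that, for every $n$:
\begin{enumerate}
\item[(a)] $m_n\ge2K^{n+1}$, and $m_n$ increases with $n$;
\item[(b)] the origin lies in a regular ideal $n$-block with probability at
least $1-\eta_n$;
\item[(c)] some function of $A^n_0$ and the fields $B,B^1,\ldots,B^n$ equals
$X_0$ with probability above $1-2^{-n}$.
\end{enumerate}
\end{Lem}

\begin{proof}
Suppose level $n-1$ is built. (For $n=1$, omit every step that mentions it.)
Let $M$ be the side of $Q_{n-1}$. Let $Z_t$ be the label of the ideal block on
$t+Q_{n-1}$, or a blank if there is no such block.

The variable $Z_0$ is measurable for $\sigma(B^n)\otimes\FF_n$, and $X_0$ is
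measurable for $\sigma(B,B^1,\ldots,B^n)\otimes\FF_n$. Both are finite-valued.
So, given $\epsilon>0$, there are a finite-valued $\FF_n$-measurable variable
$A^n_0$ and a radius $\rho$ with two properties. First, (c) holds. Second,
$A^n_0$ and the values of $B^n$ within distance $\rho$ of the origin predict
$Z_0$ with error probability below $\epsilon$. The translates of $A^n_0$ form
the field $A^n$.

The rule is as follows. Apply the predictor at each site $t$ for which
$\{t\}^{+\rho}\subseteq Q_n$ and $t+Q_{n-1}\subseteq Q_n\setminus P_n$. Propose
the predicted block, if there is one. Then delete every proposal that overlaps
another.

Label the fixed cube $Q_n$ by $A^n$ and give it its true filling. Call a site
of $Q_n\setminus P_n$ \emph{missed} if it lies in an ideal $(n-1)$-block that
is not a candidate. A site farther than $\rho+2M$ from $P_n\cup Q_n^c$ can be
missed only if the predictor errs within distance $2M$ of it. This has
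probability at most $(5M)^d\epsilon$. Take $\epsilon$ small and then $m_n$
large. By Markov's inequality, at most $\frac12\eta_{n-1}|Q_n|$ sites are
missed, with probability above $1-\eta_n/4$.

Three further events have probability tending to one as $m_n\to\infty$. By the
mean ergodic theorem and (b) at level $n-1$, at most $\frac32\eta_{n-1}|Q_n|$
sites of $Q_n$ lie outside the good ideal $(n-1)$-blocks. The field
$(A^n,B^n)$ has entropy at most $h(\FF_{n-1})<\theta_n$, so the
Shannon--McMillan theorem supplies $\mathcal{N}_n$ for (G1). The field
$(B^1,\ldots,B^{n-1})$ has entropy at most $h(\FF_0)<1$, so the same theorem
supplies $\mathcal{N}_n'$ for (G2). Fix $m_n$ satisfying (a) and so large that
$Q_n$ is regular with probability above $1-\eta_n/2$.

Rokhlin's lemma in $\FF_n$ gives a family of cubes that covers the origin with
probability above $1-\eta_n/2$. For $s\in Q_n$, let $I_s$ be the event that
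this family, shifted by $s$, contains $Q_n$. These events are disjoint. So for
some $s$,
\begin{equation*}
|Q_n|\Pr(I_s\text{ and }Q_n\text{ is not regular})\le\eta_n/2 .
\end{equation*}
By stationarity, the left side is the probability that the origin lies in a
member of the shifted family that is not regular. Taking the shifted family as
the ideal blocks gives (b).
\end{proof}

\subsection{The Tree of Tiles}

The ideal blocks obey the rules only approximately. We now extract a family
that obeys them exactly. Blocks carry their true fillings unless we say
otherwise.

\begin{Def}
An ideal $n$-block is \emph{persistent} if it is a child of an ideal
$(n+1)$-block, which is a child of an ideal $(n+2)$-block, and so on forever.
A block is \emph{active} if it is persistent or descends from a persistent
block. The set of tiles of the active blocks is $\TT$.
\end{Def}

Every active block is a child, so every tile of $\TT$ is good. An active block
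need not be ideal.

\begin{Lem}\label{lem:tree}
Almost surely, every site lies in active blocks of all sufficiently high
levels. The active blocks form a tree in which each has one parent and any two
have a common ancestor. Two of them are disjoint unless one descends from the
other, and their plaques are always disjoint. The pair $(B,\TT)$ determines
$X$.
\end{Lem}

\begin{proof}
By (b) and stationarity, the origin lies in an ideal child of an ideal
$n$-block except with probability at most $\eta_n+\theta_n+2\eta_{n-1}$. This
is summable. By the Borel--Cantelli lemma, the origin, and hence every site,
lies in persistent blocks of all high levels.

Two fixed sites share an ideal $n$-block with probability tending to one. So
they share one for infinitely many $n$, and their chains of persistent blocks
merge. Since ideal blocks of one level are disjoint, any two active blocks
have a common ancestor. The remaining geometric claims follow because the
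children of a block are disjoint and avoid its plaque.

To recover $B^j_t$, take the lowest active block that contains $t$ and has
level at least $j$. Its tile records $B^j_t$. Also, with probability tending
to one as $n\to\infty$, the origin lies in an active $n$-block that is ideal,
and then its label gives $A^n_0$. By (c), $X_0$ is a limit in probability of
functions of $(B,\TT)$.
\end{proof}

For a good tile $\tau$, let $w(\tau)$ be the product of the probabilities of
all the filling letters that it records. A \emph{derivation} of a block $b$ is
a set made of one good tile on $b$ and a derivation of each child of that
tile. If $b$ is active, the tiles of $b$ and its descendants form a derivation
$D_b$.

\begin{Lem}\label{lem:product}
Fix a block $b$ that is active with positive probability. Given that $b$ is
active, and given $\TT\setminus D_b$, each derivation $D$ of $b$ occurs with
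probability proportional to $\prod_{\tau\in D}w(\tau)$.
\end{Lem}

\begin{proof}
In any filled block, replace the filling of one child by another good filling.
The candidates do not change. That child remains a child, and the other
candidates keep their fillings. So the tile of the block does not change, and
neither does its goodness.

By induction on the level, it follows that the good fillings of $b$ correspond
bijectively to its derivations. Each letter of a good filling is recorded in
exactly one tile of its derivation $D$. Its probability is therefore
$\prod_{\tau\in D}w(\tau)$.

Let $b$ have level $n$ and true filling $u$. Let $R$ consist of $\FF_n$ and the
values of $B^1,\ldots,B^n$ off the cube of $b$. Then $u$ and $R$ are
independent, and together they generate $\FF_0$. Suppose that $b$ is active,
with a persistent ancestor of level $m>n$. Keep $R$ fixed and replace $u$ by
any other good filling. By the first paragraph, applied repeatedly, the tiles
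of the ancestors of $b$ do not change.

The ideal blocks of levels $m$ and above are determined by $R$. Each of them
is an ancestor of $b$ or is disjoint from $b$. So their tiles do not change,
and the same ones are persistent. Every active block descends from one of
these. Hence $b$ stays active and $\TT\setminus D_b$ stays the same.

Thus the event that $b$ is active is the intersection of
$\{u\text{ is good}\}$ with an event determined by $R$. On this event,
$\TT\setminus D_b$ is a function of $R$. The conditional law of $u$ is
therefore its original law restricted to the good fillings.
\end{proof}

There are countably many good tiles, counting all levels and positions. The
next result says that $\TT$ has no crypticity across any division of this
countable set.

\begin{Prop}\label{prop:color}
Color all good tiles red or blue in any nonrandom way. Some variable separates
the red part $\TT^{\rm r}$ of $\TT$ from the blue part $\TT^{\rm b}$.
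\end{Prop}

\begin{proof}
Call an active block a \emph{border block} if its tile and its parent's tile
differ in color. Let $\partial$ be the set of border blocks, each marked with
the color of its own tile. Every active block appears twice in $\TT$, once in
its own tile and once in its parent's list of children. The border blocks are
those that appear exactly once in $\TT^{\rm r}$, and the manner of appearance
gives the mark. The same is true of $\TT^{\rm b}$. So each part determines
$\partial$.

Consider the tiles whose cubes contain the origin, in order of level. Let $s$
record whether they are eventually red, eventually blue, or neither. There is
one such tile at every high level, so each part determines $s$. It remains to
prove independence given $(\partial,s)$.

Cut the tree between each border block and its parent. Every resulting
component has a single color. A component with a top block is finite, and its
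top block lies in $\partial$. A component with no top block contains all the
ancestors of its members. By Lemma~\ref{lem:tree}, there is at most one of
these. Let $G_b$ be the set of tiles in the component with top block $b$, and
let $G_\infty$ be the set for the component with none. These sets are empty
when the component does not exist.

Fix a block $b$, and work on the event $b\in\partial$. Let $b_1,\ldots,b_j$ be
the maximal border blocks strictly below $b$. They are read from $\partial$ by
inclusion of cubes. Condition on $\partial$ and on all components other than
$G_b$. This amounts to fixing $\TT\setminus D_b$ and the derivations
$D_{b_1},\ldots,D_{b_j}$, and requiring the remaining tiles of $D_b$ to have
the color marked on $b$.

The possible values of $G_b$ are then the sets of good tiles of that color
that become a derivation of $b$ when derivations of $b_1,\ldots,b_j$ are
attached. This collection depends only on $\partial$. By
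Lemma~\ref{lem:product}, a member $G$ has probability proportional to
$\prod_{\tau\in G}w(\tau)$. So, given $\partial$, $G_b$ is independent of all
the other components jointly.

This holds for every $b$. Hence the $G_b$ and $G_\infty$ are mutually
independent given $\partial$. Since $s$ is a function of $G_\infty$, they are
also independent given $(\partial,s)$. This pair fixes the color of every
component, so $\TT^{\rm r}$ and $\TT^{\rm b}$ are independent given it.
\end{proof}

\subsection{Writing the Tiles}

We now write each tile on its plaque, using one finite alphabet for all
levels. A cut can pass through a plaque in any manner. Whichever side holds
half of the plaque must be able to read the tile without error, although it
does not know where the plaques are.

\begin{Lem}\label{lem:code}
There is a finite alphabet $\Sigma$, depending only on $d$, with the following
property. Each good tile can be assigned a $\Sigma$-valued \emph{codeword} on
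its plaque, in a way that commutes with translations. Codewords of two
distinct tiles of levels $n\le k$ agree at no more than $2|P_n|/K$ sites.
Translates count as distinct tiles.
\end{Lem}

\begin{proof}
Codewords have two tracks. At level $n$, the first track at $x\in P_n$ is
$\lfloor x_1/K^n\rfloor \bmod K$. Let $n<k$, and consider a line in the first
coordinate direction. Along it, the level-$k$ track is constant on runs of
length $K^k$. This is a multiple of the period $K^{n+1}$ of the level-$n$
track. So the tracks agree on exactly a fraction $1/K$ of each complete run in
the overlap. There are at most two incomplete runs, and each adds at most
$K^n$ agreements beyond that fraction. By (a), the line contributes at most
$m_n/K+2K^n\le2m_n/K$ agreements. Summing over lines settles the case $n<k$.

For $n=k$, put $p=|P_n|$ and $J=2^{5K}$. For each good tile on $Q_n$, draw the
letters of the second track independently and uniformly from $J$ symbols. For
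two distinct tiles, the agreements at different sites are independent, each
with probability $1/J$. This holds even when one tile is a translate of the
other by $v\ne0$, because the pairs $\{x,x+v\}$ form a forest.

By Eq.~(\ref{eq:count}), there are at most $64^p$ pairs of good tiles on
$Q_n$. Each pair has at most $p^2\le4^p$ overlapping relative positions, and
there are at most $2^p$ possible sets of agreement. So the probability that
the bound fails anywhere at level $n$ is at most
\begin{equation*}
64^p\,4^p\,2^p\,J^{-2p/K}=2^{-p}<1 .
\end{equation*}
Some draw therefore works.
\end{proof}

Let $V$ be the field that shows the codeword of each tile of $\TT$ on its
plaque. Elsewhere it shows a blank that is not in $\Sigma$.

\begin{Lem}\label{lem:half}
Let $\tau$ be any good tile, and let $W$ be a subset containing at least half
of its plaque. Then $\tau\in\TT$ if and only if $V$ agrees with the codeword
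of $\tau$ throughout $W$.
\end{Lem}

\begin{proof}
One direction is the definition of $V$. For the other, suppose that
$\tau\notin\TT$ has level $n$ and plaque $P$. A plaque of level at least $n$
that meets $P$ contains a corner of $P$. The plaques of $\TT$ are disjoint, so
at most $2^d$ of them do this. The lower-level plaques of $\TT$ that meet $P$
lie in a cube of side $3m_n$, so their total volume is at most $3^d|P|$. By
Lemma~\ref{lem:code}, $V$ agrees with the codeword of $\tau$ at no more than
\begin{equation*}
\frac2K\,(2^d+3^d)\,|P|<\frac{|P|}2
\end{equation*}
sites.
\end{proof}

\subsection{The Recoding Theorems}

\begin{The}\label{thm:main}
Let $X$ be a stationary, ergodic, aperiodic, finite-alphabet field on $\ZZ^d$,
$d\ge1$. Then $X$ has a finite-alphabet recoding $Y$ for which
\begin{equation*}
\chi_\Lambda=0\quad\text{for every }\Lambda\subseteq\ZZ^d .
\end{equation*}
For any $\delta>0$ we may take $Y=(B,V)$, where $B$ is IID and independent of
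$V$, the alphabet of $V$ depends only on $d$, and $V_0$ is blank with
probability above $1-\delta$.
\end{The}

\begin{proof}
The field $V$ is $\FF_0$-measurable and so independent of $B$. It determines
$\TT$ by Lemma~\ref{lem:half}. So $Y=(B,V)$ is a recoding of $X$, by
Lemma~\ref{lem:tree}. The active $n$-blocks form a stationary disjoint family,
and their plaques therefore cover the origin with probability at most
$\theta_n$. These probabilities sum to less than $\delta$.

Fix $\Lambda$. Color a good tile red if at least half of its plaque lies in
$\Lambda$, and blue otherwise. Let $V^{\rm r}$ and $V^{\rm b}$ be the
configurations written by $\TT^{\rm r}$ alone and by $\TT^{\rm b}$ alone. By
Lemma~\ref{lem:half}, $V_\Lambda$ determines $\TT^{\rm r}$. Erasing the
plaques of $\TT^{\rm r}$ from $V_\Lambda$ leaves $V^{\rm b}_\Lambda$.
Conversely, these two objects determine $V_\Lambda$. The same argument applies
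to $\Lambda^c$, and so
\begin{align*}
\sigma(V_\Lambda)&=\sigma(\TT^{\rm r},V^{\rm b}_\Lambda),\\
\sigma(V_{\Lambda^c})&=\sigma(\TT^{\rm b},V^{\rm r}_{\Lambda^c}).
\end{align*}
By Proposition~\ref{prop:color} and Lemma~\ref{lem:leak}, the variable
\begin{equation}\label{eq:state}
C=(\partial,\,s,\,V^{\rm r}_{\Lambda^c},\,V^{\rm b}_\Lambda)
\end{equation}
separates $V_\Lambda$ and $V_{\Lambda^c}$. Since $B_\Lambda$, $B_{\Lambda^c}$,
and $V$ are mutually independent, it also separates $Y_\Lambda$ and
$Y_{\Lambda^c}$. Lemma~\ref{lem:sep} gives $\chi_\Lambda=0$.
\end{proof}

By Lemma~\ref{lem:sep}, Eq.~(\ref{eq:state}) describes the causal state of
either side, and its entropy is the mutual information across the cut. We
record the case of a half-line.

\begin{Cor}
Every aperiodic process has a $0$-cryptic recoding. Its forward and reverse
causal states determine each other, and $\EE=C_\mu$.
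\end{Cor}

Both $\EE$ and $C_\mu$ may be infinite. The substance of the corollary is then
that the future determines the causal state exactly.

The field $Y$ need not resemble $X$. If finite cryptic order is enough, we can
keep nearly all of the original measurements.

\begin{The}\label{thm:dense}
Let $X$ be as in Theorem~\ref{thm:main}, and let $\delta>0$. There is a
recoding $Z$ of $X$, over a finite alphabet containing that of $X$, such that
$\Pr(Z_0\ne X_0)<\delta$ and $Z$ is globally $k$-cryptic for some finite $k$.
\end{The}

\begin{proof}
Take $Y$ from Theorem~\ref{thm:main}. Choose an estimator of $Y_0$ that uses a
finite window of $X$ and errs with probability below $\delta/3$. Next,
approximate $X$ by a field $X'$ that is a finite-window function of $Y$. Do
this so closely that $\Pr(X'_0\ne X_0)<\delta/3$ and that the estimator,
applied to $X'$, errs with probability below $2\delta/3$. Put $Z_t=X'_t$ where
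this estimate of $Y_t$ is correct, and $Z_t=(X'_t,Y_t)$ elsewhere. Then
$\Pr(Z_0\ne X_0)<\delta$. Each of $Y$ and $Z$ is a function of the other with
a window of some finite radius $\rho$.

Fix $\Lambda$, and let $\Gamma=\Lambda^{+3\rho}$. Let $D$ consist of $Y$ on
$\Gamma\setminus\Lambda^{+\rho}$ and $Z$ on
$\Lambda^{+2\rho}\setminus\Lambda$. The configuration $Z_{\Lambda^c}$
determines $Y$ off $\Lambda^{+\rho}$, which in turn determines $Z$ off
$\Lambda^{+2\rho}$. Hence $\sigma(Z_{\Lambda^c})=\sigma(Y_{\Gamma^c},D)$.

Both $D$ and $Z_\Lambda$ are functions of $Y_\Gamma$. So, if $C$ separates
$Y_\Gamma$ and $Y_{\Gamma^c}$, then
\begin{equation*}
\Pr(Z_\Lambda|Z_{\Lambda^c})=\Pr(Z_\Lambda|C,D).
\end{equation*}
The right side is a function of $Y_\Gamma$, and hence of $Z$ on
$\Lambda^{+4\rho}$. Take $k=4\rho$.
\end{proof}

\section{Examples}

The following examples, all with $d=1$, show what a recoding can and cannot be
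asked to do. Except in the last one, crypticity and cryptic order refer to the
cut between past and future. A $k$-cryptic process with alphabet $\mathcal{A}$
has $\chi\le k\log|\mathcal{A}|$, since $\St_0$ is a function of $X_{\ge-k}$.
So infinite crypticity implies infinite cryptic order.

\subsection{Inner-Product Process: No Refinement}

For a finite-state machine, crypticity disappears if the instrument also
reports the states before and after each symbol. One might hope that adding
measurements always works. It does not, as we show with the inner-product
device familiar from randomness extraction \cite{CG}.

Let $\omega$ be a uniformly random $2$-adic integer, and let $v(t)$ be the
exponent of $2$ in $\omega+t$. Let $U$ be a sequence of fair IID bits,
independent of $\omega$. Define
\begin{equation*}
W_t=\sum_{N<j\le2N}U_{t-j}U_{t+j}\bmod2,\qquad N=4^{v(t)},
\end{equation*}
and let $X_t=(v(t)\bmod2,\,U_t,\,W_t)$. This process is ergodic, being a
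function of an ergodic rotation and an independent IID process.

\begin{Prop}
If $Y$ is a stationary finite-alphabet process and $X_t=f(Y_t)$ for some
function $f$, then $Y$ has infinite crypticity.
\end{Prop}

\begin{proof}
Either half of the first track determines $\omega$. Indeed, the track is
constant on the parity class where $\omega+t$ is odd and nonconstant on the
other. This gives the lowest digit of $\omega$, and repeating the argument on
the other class gives the rest.

Fix $n\ge1$ and $N=4^n$. Let $t$ be the unique time in $[0,2^{n+1})$ with
$v(t)=n$. Put $a=(U_{t-j})$ and $b=(U_{t+j})$, for $N<j\le2N$. Since $t<N$,
the vector $a$ is a function of the past of $Y$. The pair $(b,W_t)$ is a
function of the future. So $a$ and $(b,W_t)$ are independent given the causal
state $\St_0$ of $Y$.

But $a\cdot b=W_t$ modulo $2$. Given $\St_0$, therefore, every difference of
two possible values of $a$ is orthogonal to every possible value of $b$.
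Counting dimensions gives $H[a|\St_0]+H[b|\St_0]\le N$. Since $H[a]=H[b]=N$,
\begin{equation*}
I[a;\St_0]+I[b;\St_0]\ge N .
\end{equation*}
On the other hand,
\begin{align*}
I[b;\St_0]&\le H[t]+I[Y_{[0,3N)};Y_{<0}],\\
I[a;\St_0]&\le H[t]+I[Y_{[-2N,0)};Y_{\ge0}]+\chi .
\end{align*}
Here $H[t]\le n+1$. Each mutual information on the right is a block entropy
minus the block length times the entropy rate, and so is $o(N)$. Letting
$n\to\infty$ forces $\chi=\infty$.
\end{proof}

Deleting the third track is a recoding, and the result is $0$-cryptic with
causal state $\omega$. Here crypticity is removed by reporting less at each
time, while no finite amount of extra reporting removes it.

\subsection{Cantor Chain: No Causal Recoding}

Call a recoding \emph{causal} if $X_{<0}$ and $Y_{<0}$ determine each other.
For $0<c\le1/4$, consider the binary process with
\begin{equation*}
\Pr(X_0=1|X_{<0})=g,\qquad g=c\Big(1+\sum_{j\ge1}3^{-j}X_{-j}\Big).
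\end{equation*}
This process exists, is unique, and is isomorphic to an IID process
\cite{Walters}. Its entropy rate $h$ is positive and tends to zero with $c$.

Let $Y$ be a causal recoding. Given the past, $X_0$ and $Y_0$ determine each
other. So the conditional distribution of $Y_0$ has entropy $H_2(g)$. Since
$g<1/2$, this number determines $g$, and $g$ determines the entire past. The
causal state of $Y$ is therefore equivalent to $Y_{<0}$, and
\begin{equation*}
\chi\ge H[Y_{[-L,0)}|Y_{\ge0}]=Lh
\end{equation*}
for every $L$. Every causal recoding has infinite crypticity.

\subsection{Positive Entropy: Every Cryptic Order}

\begin{Cor}\label{cor:orders}
A process of positive entropy rate has recodings of every cryptic order
$0,1,2,\ldots,\infty$.
\end{Cor}

\begin{proof}
Order $0$ is Theorem~\ref{thm:main}. Let $Z$ be any process of smaller entropy
rate that is isomorphic to an IID process. By splitting and the isomorphism
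theorem, the given process is isomorphic to the product of $Z$ with a system
of positive finite entropy. That system is generated by a finite-alphabet
process \cite{Krieger}, which has a $0$-cryptic recoding $Y$. The causal state
of the independent pair $(Z,Y)$ is the pair of causal states. So $(Z,Y)$ has
the cryptic order of $Z$.

For infinite order, let $Z$ be a Cantor Chain with small $c$. For order $k$,
take a binary order-$k$ Markov chain whose $2^k$ probabilities of emitting $1$
are distinct, positive, and small. It is isomorphic to an IID process
\cite{FO}, and its causal state is its last $k$ symbols. If $h>0$ is its
entropy rate, then $H[\St_j|Z_{\ge0}]=(k-j)h$ for $0\le j\le k$.
\end{proof}

\subsection{Irrational Rotation: Complementary Regions}

Could one recoding admit a separating variable for every pair of disjoint
regions? This fails already for pairs of sites.

Let $Y$ be any nonconstant finite-valued measurement of a rotation of the
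circle by an irrational angle $\alpha$. Let $p$ be its least positive symbol
probability. If $C$ separates $Y_0$ and $Y_t$, each possible pair $(i,j)$ fixes
a value $c$ of $C$, and
\begin{equation*}
\Pr(Y_0=i,Y_t=j)=\frac{\Pr(Y_0=i)\Pr(Y_t=j)}{\Pr(C=c)}\ge p^2 .
\end{equation*}
For $t\ne0$ the rotation by $t\alpha$ is ergodic, so $\Pr(Y_0\ne Y_t)>0$.
Separation would then force $\Pr(Y_0\ne Y_t)\ge p^2$. But this probability
tends to zero as $t\alpha$ approaches zero on the circle.

\section{Conclusion}

Markov order and cryptic order are defined in parallel, but they respond
differently to a change of instrument. Infinite Markov order can be a property
of the system. For aperiodic ergodic fields with a finite alphabet, positive
crypticity never is. One lossless finite-alphabet instrument makes the stored
predictive information equal the observed mutual information across every cut,
in any dimension. For processes of positive entropy rate,
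Corollary~\ref{cor:orders} shows that the cryptic order puts no restriction on
the system being measured.

These are existence results. They leave the crypticity of the original
measurements as it was, and they do not say how to find the recoding from
data. Our alphabet is also very large. A process of entropy rate $h$ has
generators with any number of symbols exceeding $2^h$ \cite{Krieger}. We do
not know whether that many symbols suffice for a globally $0$-cryptic one.

\end{document}
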